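\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Controlling McKean--Vlasov Contagion from Default Data Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean-field control models of default contagion let the regulator react to the common noise, although this factor is latent. We study a regulator of $N$ banks who acts on bank types and observes only the default counts. We compare its value with that of the mean-field problem in which the scalar common noise is observed. Suppose first that killing intensities are bounded and smooth, and that one type has light-tailed initial states and a strictly decreasing intensity whose slope has a Lipschitz logarithm. Then the two values differ by $O(N^{-1/2+\varepsilon})$ for every Lipschitz cost, without convexity or regularity of optimal controls. The exponent $1/2$ is optimal. Suppose next that default occurs at an absorbing boundary, with nonnegative contagion, an initial capital buffer, some idiosyncratic noise, and a Lipschitz cost that is nondecreasing in the losses. Then convergence persists through default cascades, with error $O(\sqrt{\log\log N}/\log N)$. Over this class of costs the bound is optimal up to the factor $\sqrt{\log\log N}$, and without idiosyncratic noise convergence can fail. Both upper bounds are proved by building, from the default record, an exact Brownian motion that can be substituted for the common noise.
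\end{abstract}

\noindent\textbf{Keywords.} McKean--Vlasov control, default contagion, partial observation, common noise, state-dependent killing, convergence rates

\smallskip
\noindent\textbf{MSC codes.} 60K35, 93E20, 93E11, 49N80, 91G40

\section{Introduction}
\label{sec:introduction}

In a mean-field model of default contagion, the capital of a bank is moved by its own noise, by a shock shared with all other banks, and by the failures that have already occurred. The control theory of these models assumes that the regulator sees the shared shock. In the multi-population model of Zhang and Wang~\cite{ZW}, for example, interventions are type-level processes adapted to the common noise, and the state of the HJB equation is the conditional distribution of the survivors. Neither object is directly observable. The common noise plays the role of the frailty factor in credit risk, which has to be inferred from defaults. We ask whether the mean-field value can be attained by a regulator who knows only how many banks of each type have failed, and when.

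The obvious strategy is to estimate the common noise and insert the estimate into an optimal control. It meets three obstacles. The problem is not convex, so a nearly optimal control is known only as a measurable functional on Wiener space. Its performance says nothing about its behavior on an estimated path, whose law may be singular to Wiener measure. Next, estimates are poor: even in the simplest model with smooth killing, the current common noise cannot be located more accurately than $N^{-1/4}$, far above the sampling error $N^{-1/2}$. Finally, at an absorbing boundary a small error can start a macroscopic cascade.

We prove three results. Theorem~\ref{thm:smooth} treats smooth killing with one informative type. Every common-noise control can then be replicated from the default record with error $N^{-1/2+\varepsilon}$. Not seeing the common noise thus costs essentially no more than having finitely many banks. Theorem~\ref{thm:absorbing} treats absorbing default with an initial buffer, some idiosyncratic noise, and costs that are monotone in the losses. The mean-field value is still attained in the limit, for nonnegative contagion matrices of any size, with error $\sqrt{\log\log N}/\log N$. Theorem~\ref{thm:lower} shows that both rates are optimal up to the factors $N^\varepsilon$ and $\sqrt{\log\log N}$, the second in the worst case over costs. It also shows that the limit theorem fails in general for absorbing default without idiosyncratic noise. Smooth killing is commonly used as a regularization of absorbing default, but the two mechanisms reveal the common noise at very different speeds.

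In both upper bounds the regulator manufactures a process $B$ that is \emph{exactly} a Brownian motion, and runs the given control on $B$. No regularity of the control is then needed. For smooth killing, $B$ is the time change of a martingale that interpolates the conditional means of the common noise. The key estimate shows that the clock of this martingale stays within about $N^{-1/2}$ of real time, which is the square of the filtering error. It comes from an entropy contraction for a Kalman recursion. For absorbing default, $B$ is sampled block by block from a posterior distribution, and the key estimate is a stability bound for the inverse first-passage problem with a rough boundary.

The closest earlier results concern fully informed regulators. Hambly and Jettkant~\cite{HJ} prove convergence of values for contagion through killing with common noise. Cuchiero, Reisinger, and Rigger~\cite{CRR} do so for absorbing default without common noise, after a small perturbation of the initial states. Both allow bank-level controls, and both argue by compactness, without a rate. Zhang and Wang~\cite{ZW} give the particle rate $N^{-1/2}$ for a fixed common-noise control. We are not aware of an earlier limit theorem for these models in which the regulator is restricted to the default record.

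Section~\ref{sec:model} sets out the model and the information structures. Sections~\ref{sec:smooth} and~\ref{sec:absorbing} state the two limit theorems, and Section~\ref{sec:lower} states the lower bounds. The proofs are in Section~\ref{sec:proofs}, except for one estimation result proved in Appendix~\ref{app:signal}. Section~\ref{sec:discussion} discusses the scope of the results.

\paragraph{Related literature.}
Absorbing models and their blow-ups are studied in~\cite{DIRT,HLS}, and with common noise in~\cite{LS}. We use the minimal solutions of Cuchiero, Rigger, and Svaluto-Ferro~\cite{CRS}, and their device of dominating a particle system by a slightly shifted mean-field system. Rates for mean-field control under full information are obtained in~\cite{CDJS,DDJ}. Partially observed mean-field control is treated, for instance, in~\cite{FPR,BK}, where the observation channel is part of the limiting model. Here the channel is the particle system itself, and the limiting problem is fully observed.

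The inference of latent factors from defaults is studied in~\cite{DEHS,FR,GSS}. Near-Gaussian behavior of filters with small observation noise goes back to Picard~\cite{Picard}. Our logarithmic lower bound uses the fact that a solvent firm does not default at short horizons in a first-passage model, which is familiar from Duffie and Lando~\cite{DL}. The proofs also borrow Bass's Skorokhod embedding~\cite{Bass}, the entropic Brascamp--Lieb inequality~\cite{CCE,Lehec}, and the idea of comparing tails under alternating convolution and truncation~\cite{DFPS,KK}.

\section{Model}
\label{sec:model}

\subsection{Finite-type contagion system}

Fix a horizon $T$, a number of types $K$, and $\pi>0$. There are $N$ banks, of which $N_k\ge\pi N$ have type $k$. The regulator chooses an action $a_t$ in a compact metric space $A$, which may list one intervention for each type. The functions $b_k:A\to\R$ and $r_k:A\to[0,\infty)$ are continuous. The distance to default of a bank $i$ of type $k$ is
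\begin{equation}
\label{eq:dynamics}
X^i_t=Y^i_t+Z^k_t,\qquad
Y^i_t=\xi^i+\sigma_kW^i_t,\qquad
Z^k_t=\sigma_0W^0_t+\int_0^tb_k(a_s)\,ds-(\Gamma L^N_t)_k .
\end{equation}
Here $\sigma_0>0$, $\sigma_k\ge0$, and $\Gamma$ is a $K\times K$ contagion matrix. The vector $L^N_t=(L^{k,N}_t)_k$ records the fraction of each type that has defaulted by time $t$. Bank $i$ also carries a unit exponential threshold $\mathsf e^i$. The Brownian motions, thresholds, and initial states are independent, and the law of $\xi^i$ depends only on the type. This is the model of~\cite{ZW} without its mean-reversion term, and with an optional controlled drift. We consider two default mechanisms.

\begin{assumption}[Smooth killing]
\label{ass:smooth}
A bank $i$ of type $k$ defaults when $\int_0^tr_k(a_s)\varphi_k(X^i_s)\,ds$ reaches $\mathsf e^i$. Each $\varphi_k$ is nonnegative and belongs to $C_b^2(\R)$. Type $1$ is informative: $r_1>0$, $\varphi_1'<0$, $|\varphi_1''|\le C|\varphi_1'|$ for some $C$, and its initial law has exponential moments of all orders.
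\end{assumption}

For example, one may take $r_k(a)=e^{-\eta_ka^k}$ and $\varphi_k(x)=(\Lambda^{-1}+\lambda_k^{-1}e^{\gamma_kx})^{-1}$ with positive parameters. This is the exponential intensity of~\cite{ZW} with a smooth cap at level $\Lambda$.

\begin{assumption}[Absorbing default]
\label{ass:absorbing}
A bank $i$ of type $k$ defaults as soon as $X^i_t\le0$ or $\int_0^tr_k(a_s)\,ds$ reaches $\mathsf e^i$. Cascades are resolved instantaneously in rounds, each round removing the banks made insolvent by the preceding ones. The matrix $\Gamma$ is nonnegative, $\sigma_1>0$, and all initial states are at least $x_0$, for some $x_0>0$.
\end{assumption}

Absorption together with controlled baseline killing is the mechanism that appears in the steep-killing limit of~\cite{ZW}.

\subsection{Information and control objective}

A \emph{default-based policy} chooses $a_t$ as a Borel function of $t$, of the record $(L^N_s)_{s<t}$, and of an independent randomization $U$. An \emph{informed policy} may also use $(W^0_s)_{s\le t}$. In both cases the system is constructed pathwise, from one default time to the next. The regulator knows the model parameters.

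Let $f:A\to\R^d$ be continuous, and let $F(a)=\int_0^Tf(a_t)\,dt$ be the vector of total expenditures. The cost of a policy is
\[
\E\,\Phi\bigl(L^N_T,F(a)\bigr),
\]
where $\Phi$ is $1$-Lipschitz for the $\ell^1$ norm on the bounded range of its arguments. Up to normalization, this includes a Lipschitz terminal penalty plus a running cost. We write $V^N$ for the infimum over default-based policies and $V_0^N\le V^N$ for the infimum over informed policies.

\subsection{Mean-field benchmark}

Let $Y^k$ be a copy of the process $Y^i$ of a type-$k$ bank, defined on a separate space with probability $\PP^1$ and expectation $\E^1$. For a noise path $w$, an action path $a$, and a loss path $\ell$, put
\[
z[w,a,\ell]^k_t=\sigma_0w_t+\int_0^tb_k(a_s)\,ds-(\Gamma\ell_t)_k .
\]
The survival probability along a path $z$ is
\[
S^k_t[z,a]=
\begin{cases}
\E^1\exp\bigl(-\int_0^tr_k(a_s)\varphi_k(Y^k_s+z^k_s)\,ds\bigr)&\text{for smooth killing},\\[2pt]
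e^{-\int_0^tr_k(a_s)ds}\;\PP^1\bigl(Y^k_s+z^k_s\ge0\text{ for all }s\le t\bigr)&\text{for absorbing default}.
\end{cases}
\]
The mean-field loss $L(w,a)$ solves $\ell=1-S[z[w,a,\ell],a]$. For smooth killing the solution is unique by Gronwall's inequality, and it is Lipschitz in time. For absorbing default we take the increasing limit of the Picard iterates started from $0$. This is the minimal solution of~\cite{CRS} in its left-continuous form, which is also the convention for the terminal loss in~\cite{CRR}. It is Borel and nonanticipative in $(w,a)$, and it may jump. By induction on the iterates,
\begin{equation}
\label{eq:minimal}
\ell\ge1-S[z[w,a,\ell],a]\ \text{ on }[0,t]\quad\Longrightarrow\quad L(w,a)\le\ell\ \text{ on }[0,t].
\end{equation}
Inequalities between vectors are componentwise, and a scalar is added to every component.

A \emph{common-noise control} is a Borel nonanticipative map $\alpha$ from continuous paths to action paths. The mean-field value is
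\[
V=\inf_\alpha\E\,\Phi\bigl(L_T(W^0,\alpha(W^0)),F(\alpha(W^0))\bigr).
\]

\section{Smooth killing: replication at the sampling rate}
\label{sec:smooth}

\begin{theorem}[Replication from defaults]
\label{thm:smooth}
Let Assumption~\ref{ass:smooth} hold, and let $\varepsilon>0$. For every $N$ and every common-noise control $\alpha$, there are a default-based policy $a$ and a standard Brownian motion $B$ such that
\[
\sup_{t\le T}\E\bigl|L^N_t-L_t(B,\alpha(B))\bigr|+\E\bigl|F(a)-F(\alpha(B))\bigr|\le C_\varepsilon N^{-1/2+\varepsilon}.
\]
Moreover,
\[
V-CN^{-1/2}\le V^N_0\le V^N\le V+C_\varepsilon N^{-1/2+\varepsilon}.
\]
The constants do not depend on $N$, $\alpha$, or $\Phi$.
\end{theorem}

The matrix $\Gamma$ may have any size and sign, and the idiosyncratic noise may vanish. The proof has two ingredients, which we state with the normalization $\sigma_0=1$. Take $\varepsilon<1/4$ and put
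\[
n=\lceil N^{1/2-\varepsilon}\rceil,\qquad\delta=T/n,\qquad t_j=j\delta,\qquad I_j=(t_j,t_{j+1}],\qquad w_j=W^0_{t_j}.
\]
For a random vector $X$, let $\Ent(X\mid\mathcal G)$ be the expected relative entropy of its conditional law given $\mathcal G$, with respect to the standard Gaussian law.

A \emph{block policy} is a default-based policy that fixes its action path on $I_j$ at time $t_j$, and that draws fresh random numbers for each block. Let $\cK_j$ be generated by the common noise and the defaults up to $t_j$, and by the random numbers of the blocks $I_0,\dots,I_{j-1}$. These include any auxiliary random numbers used in couplings. The increments of $W^0$ after $t_j$ are independent of $\cK_j$.

\begin{proposition}[Nearly Gaussian signals]
\label{prop:signal}
Under Assumption~\ref{ass:smooth}, a regulator using a block policy can compute at time $t_{j+1}$ a randomized statistic $y_j$ of the default record and the past actions such that
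\begin{equation}
\label{eq:signal}
y_j=\frac{w_j+w_{j+1}}2+\sqrt\delta\,\gamma_j,\qquad
\sum_{j<n}\Ent\bigl(\gamma_j\mid\cK_j\vee\sigma(w_{j+1})\bigr)\le\cE .
\end{equation}
Here $1\le\cE\le N^{o(1)}$, uniformly over block policies.
\end{proposition}

The statistic inverts the observed default rate of type $1$. It then adds artificial noise, so that the variance of the error no longer depends on the hidden state.

\begin{proposition}[A filter with an accurate clock]
\label{prop:clock}
Let $y_j$ be $\cK_{j+1}$-measurable and satisfy \eqref{eq:signal} for some $\cE\ge1$. Let $U_j$ be a fresh uniform variable drawn at time $t_{j+1}$, and put $\cY_j=\sigma(y_i,U_i:i<j)$. There is a continuous square-integrable martingale $m$, in a filtration $(\cY(t))_{t\le T}$ with $\cY(t_j)=\cY_j$, such that $m_{t_j}=\E[w_j\mid\cY_j]$ and
\begin{align}
\E\max_{j\le n}\bigl|\langle m\rangle_{t_j}-t_j\bigr|&\le C\cE\delta,\label{eq:clock}\\
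\delta\sum_{j<n}\E(w_j-m_{t_j})^2+\E\Bigl|\delta\sum_{j<n}\phi_j(w_j-m_{t_j})\Bigr|&\le C\cE\delta\label{eq:weak}
\end{align}
for all $\cY_j$-measurable $\phi_j$ with $|\phi_j|\le1$. The construction of $m$ on $[0,t_j]$ uses only the joint law of $W^0$ and $(y_i,U_i)_{i<j}$.
\end{proposition}

The filtering error $w_j-m_{t_j}$ has size $\sqrt\delta$. Estimate \eqref{eq:weak} says that it averages to size $\delta$ against any weights that the regulator computes from the signals. Estimate \eqref{eq:clock} says that $m$ becomes a Brownian motion after a time change of size $\delta$. The policy in Theorem~\ref{thm:smooth} runs $\alpha$ on that Brownian motion, and pauses whenever it has used up the available path.

\section{Absorbing default: convergence through cascades}
\label{sec:absorbing}

\begin{theorem}[Default-based control through blow-ups]
\label{thm:absorbing}
Let Assumption~\ref{ass:absorbing} hold, and let $\Phi$ be nondecreasing in each loss coordinate. Then, for $N\ge3$,
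\[
V-C\,\frac{\sqrt{\log\log N}}{\log N}\le V_0^N\le V^N\le V+C\,\frac{\sqrt{\log\log N}}{\log N},
\]
where $C$ does not depend on $N$ or $\Phi$.
\end{theorem}

There is no weak-feedback condition, and the proof uses neither continuity nor uniqueness of the mean-field loss. We show that, after an initial period of length $C/\log N$, the default record determines the common noise to high accuracy. The regulator resamples the noise and feeds a slightly pessimistic version of the sample to a mean-field control. The resulting margin forces the true loss to stay below the simulated one, up to a small error, also across cascades. The Cameron--Martin theorem bounds the price of the margin.

\section{Optimality of the rates}
\label{sec:lower}

The lower bounds already hold for one type without contagion. In parts (i)--(iii) the control problem is fixed and has the form considered in~\cite{ZW}.

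\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $K=1$, $\Gamma=0$, $b_1=0$, $\sigma_0=1$, and $\xi^i=x_0>0$. In \textup{(i)--(iii)} take $A=[0,1]$, $r_1(a)=e^{-a}$, the cost $L_T+\frac12\int_0^Ta_t^2\,dt$, and a sufficiently small $T$. There is $c>0$ such that the following hold for large $N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For smooth killing with $\varphi_1(x)=(1+e^x)^{-1}$ and $\sigma_1=0$, we have $V^N\ge V+cN^{-1/2}$.
\item For absorbing default with $\sigma_1>0$, we have $V^N\ge V+c(\log N)^{-2}$.
\item For absorbing default with $\sigma_1=0$, we have $V^N\ge V+c$.
\item For absorbing default with $\sigma_1=T=1$, $r_1=0$, $A=[-1,1]$, and $f(a)=a$, there are costs $\Phi_N$ admissible in Theorem~\ref{thm:absorbing} for which $V^N\ge V+c/\log N$.
\end{enumerate}
In all four cases $V_0^N\le V$.
\end{theorem}

The last assertion shows that the gaps are caused by missing information and not by sampling error.

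\section{Proofs of the main results}
\label{sec:proofs}

After rescaling the states we may take $\sigma_0=1$. It is enough to treat large $N$. Constants $C,c>0$ depend only on the model and may change from line to line.

\subsection{Default intensity and sampling error}

For smooth killing, define along the realized paths
\[
\omega^k_t=\exp\Bigl(-\int_0^tr_k(a_s)\varphi_k(Y^k_s+Z^k_s)\,ds\Bigr),\qquad
H^k_t(x)=\frac{\E^1[\omega^k_t\varphi_k(Y^k_t+x)]}{\E^1\omega^k_t}.
\]

\begin{lemma}
\label{lem:intensity}
Let Assumption~\ref{ass:smooth} hold and fix an informed policy. In the filtration generated by $U$, the whole path $W^0$, and the defaults, the number of type-$k$ defaults has intensity $N_k(1-L^{k,N}_{t})r_k(a_t)H^k_t(Z^k_t)$. Moreover,
\begin{equation}
\label{eq:sampling}
\E\bigl|1-L^{k,N}_t-S^k_t[Z,a]\bigr|^2\le N_k^{-1},
\end{equation}
and $V^N_0\ge V-CN^{-1/2}$.
\end{lemma}

\begin{proof}
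Run the same policy in the system in which bank $i$ is never removed. The resulting actions and defaults are independent of $(Y^i,\mathsf e^i)$, and they agree with the true ones until $i$ defaults. Now integrate out $(Y^i,\mathsf e^i)$. Given the stated filtration, on the event that $i$ is alive, $Y^i_t$ has the law of $Y^k_t$ weighted by $\omega^k_t/\E^1\omega^k_t$. Projecting $r_k(a_t)\varphi_k(X^i_t)$ gives the intensity.

Let $M$ be the compensated default count and $D=1-L^{k,N}-S^k[Z,a]$. Since $\dot S^k=-r_kH^k(Z^k)S^k$, we have $dD=-r_kH^k(Z^k)D\,dt-dM/N_k$. It\^o's formula gives $\E D_t^2\le\E[M]_t/N_k^2\le1/N_k$.

By \eqref{eq:sampling} and Gronwall's inequality, $\E|L^N_T-L_T(W^0,a)|\le CN^{-1/2}$. Once $U$ and all idiosyncratic variables are frozen, $a$ is a common-noise control. Hence $\E\,\Phi(L_T(W^0,a),F(a))\ge V$, which proves the last claim.
\end{proof}

\subsection{The filter and its clock}

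We use two inequalities for the relative entropy $\Ent$ with respect to the standard Gaussian law.
\begin{itemize}
\item Talagrand's inequality~\cite{Talagrand}: the squared $2$-Wasserstein distance from the law of $X$ to the standard Gaussian law is at most $2\Ent(X)$.
\item The entropic Brascamp--Lieb inequality~\cite{CCE,Lehec}: if matrices $P_i$ have orthonormal rows, $c_i>0$, and $\sum_ic_iP_i^\top P_i\le I$, then $\sum_ic_i\Ent(P_iX)\le\Ent(X)$. It is often stated with $\sum_ic_iP_i^\top P_i=I$, and the present form follows by adding rank-one terms.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
\emph{Step 1: entropy contraction.} Let $\kappa_j$ be the $j$th term of the sum in \eqref{eq:signal}. Define an observer by $q_0=0$ and $q_{j+1}=q_j+\frac23(y_j-q_j)$, and set
\[
\chi_j=\frac{w_j-q_j}{\sqrt\delta},\qquad
\zeta_j=\frac{w_{j+1}-w_j}{\sqrt\delta},\qquad
\iota_j=\frac{q_{j+1}-q_j}{\sqrt\delta}.
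\]
Then
\begin{equation}
\label{eq:rotation}
\begin{pmatrix}\iota_j\\ \chi_{j+1}\end{pmatrix}
=P\begin{pmatrix}\chi_j\\ \zeta_j\\ \gamma_j\end{pmatrix},\qquad
P=\frac13\begin{pmatrix}2&1&2\\1&2&-2\end{pmatrix}.
\end{equation}
The rows of $P$ are orthonormal. The largest eigenvalue of $P^\top P+e_1e_1^\top$ is $1+|Pe_1|=1+\sqrt5/3<7/4$.

Put $\mathsf h_j=\Ent(\chi_j\mid\cY_j)$ and $\mathsf i_j=\Ent(\iota_j\mid\cY_j)$. Since $\cY_{j+1}=\cY_j\vee\sigma(\iota_j,U_j)$, the chain rule gives
\[
\Ent\bigl((\iota_j,\chi_{j+1})\mid\cY_j\bigr)=\mathsf i_j+\mathsf h_{j+1}.
\]
The variable $\zeta_j$ is standard Gaussian and independent of $\cK_j\supset\cY_j\vee\sigma(\chi_j)$. By convexity, enlarging the conditioning $\sigma$-field can only increase $\Ent$. Therefore
\[
\Ent\bigl((\chi_j,\zeta_j,\gamma_j)\mid\cY_j\bigr)\le\mathsf h_j+\kappa_j .
\]
Apply the Brascamp--Lieb inequality conditionally on $\cY_j$, to the maps $P$ and $e_1^\top$ with both weights equal to $4/7$. Whenever $\mathsf h_j<\infty$, this yields
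\[
\mathsf i_j+\mathsf h_{j+1}\le\tfrac34\mathsf h_j+\tfrac74\kappa_j .
\]
For $j=0$ we have $\chi_0=0$. Thus $(\iota_0,\chi_1)$ is the image of $(\zeta_0,\gamma_0)$ under a linear contraction with determinant $-2/3$, and a change of variables gives $\mathsf i_0+\mathsf h_1\le\kappa_0+\log(3/2)$. Summing,
\begin{equation}
\label{eq:entropy}
\sum_{j<n}(\mathsf i_j+\mathsf h_{j+1})\le C\cE .
\end{equation}

\emph{Step 2: embedding.} Let $\mu_j$ and $p_j$ be the conditional mean and variance of $\chi_j$ given $\cY_j$. Let $\mathsf d_j$ be the Wasserstein distance of its conditional law from the standard Gaussian. Then
\[
|\mu_j|\le\mathsf d_j,\qquad|\sqrt{p_j}-1|\le\mathsf d_j,\qquad\sum_{j\le n}\E\,\mathsf d_j^2\le C\cE,
\]
the last bound by \eqref{eq:entropy} and Talagrand's inequality. The sequence $\E[w_j\mid\cY_j]=q_j+\sqrt\delta\,\mu_j$ is a martingale. Its increments are $\sqrt\delta D_j$, where $D_j=\iota_j+\mu_{j+1}-\mu_j$.

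Using $U_j$, let $G_j$ be the randomized Gaussian quantile transform of $D_j$ given $\cY_j$. Then $G_j$ is standard Gaussian and independent of $\cY_j$. Given $\cY_j$, the variable $D_j$ is a nondecreasing function of $G_j$. This coupling is optimal, so
\[
\sum_{j<n}\E(D_j-G_j)^2\le C\sum_{j<n}\bigl(\mathsf i_j+\E\mu_j^2+\E\mu_{j+1}^2\bigr)\le C\cE .
\]
Using $U_j$ again, interpolate the increments $\sqrt\delta\,G_j$ by independent Brownian bridges. The resulting process $\beta$ is a Brownian motion for the filtration $\cY(t)=\cY_j\vee\sigma(\beta_s:s\le t)$, $t\in[t_j,t_{j+1})$. Martingale representation, applied conditionally on $\cY_j$, gives $\sqrt\delta(D_j-G_j)=\int_{I_j}\psi\,d\beta$. Following~\cite{Bass}, define
\[
m_t=\int_0^t(1+\psi_s)\,d\beta_s .
\]
Then $m_{t_j}=\E[w_j\mid\cY_j]$ and $\delta^{-1}\E\int_0^T\psi_s^2\,ds\le C\cE$.

\emph{Step 3: the clock.} Decomposing $\Var(w_{j+1}\mid\cY_j)=\delta(p_j+1)$ with respect to $\cY_{j+1}$ gives $p_j+1=\E[p_{j+1}+D_j^2\mid\cY_j]$. Hence
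\[
Q_j=\delta^{-1}\bigl(\langle m\rangle_{t_j}-t_j\bigr)+p_j
\]
is a martingale starting from $0$. Put $x_j^2=\delta^{-1}\int_{I_j}\psi^2ds+\mathsf d_j^2+\mathsf d_{j+1}^2$. Then
\[
|Q_{j+1}-Q_j|=\Bigl|\delta^{-1}\int_{I_j}(2\psi+\psi^2)\,ds+p_{j+1}-p_j\Bigr|\le C(x_j+x_j^2).
\]
Davis's inequality gives
\[
\E\max_j|Q_j|\le C\,\E\Bigl[\Bigl(\sum_jx_j^2\Bigr)^{1/2}+\sum_jx_j^2\Bigr]\le C\cE .
\]
Since $\max_jp_j\le2+2\sum_j\mathsf d_j^2$, this proves \eqref{eq:clock}.

\emph{Step 4: averaging.} We have $w_j-m_{t_j}=\sqrt\delta(\chi_j-\mu_j)$. The first term in \eqref{eq:weak} is therefore $\delta^2\sum_j\E p_j\le C\cE\delta$. For the second, the first row of \eqref{eq:rotation} gives
\[
\chi_j-\mu_j=\tfrac32\bigl(\iota_j-\E[\iota_j\mid\cY_j]\bigr)
-\bigl(\tfrac12\zeta_j+\gamma_j-\E[\gamma_j\mid\cK_j]\bigr)
-\bigl(\E[\gamma_j\mid\cK_j]-\E[\gamma_j\mid\cY_j]\bigr).
\]
The first two brackets are martingale differences for $(\cY_j)$ and $(\cK_j)$, respectively. By Talagrand's inequality their variances sum to at most $C(n+\cE)$, and the third bracket has $L^1$ norm at most $C\sqrt{\kappa_j}$. Hence $\E|\sum_j\phi_j(\chi_j-\mu_j)|\le C\sqrt{n\cE}$. Multiplying by $\delta^{3/2}$ completes the proof.
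\end{proof}

\subsection{Replication under smooth killing}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Step 1: the policy.} Let $m$ be built from the signals of Proposition~\ref{prop:signal}, and put $\tau_t=\langle m\rangle_t$. By the Dambis--Dubins--Schwarz theorem, $m_t=B_{\tau_t}$ for a Brownian motion $B$, continued independently after $\tau_T$. At time $t_j$ the regulator knows $B$ on $[0,\tau_{t_j}]$. For $s\in I_j$ define
\begin{equation}
\label{eq:policy}
\theta_s=\min_{i\le j}\bigl\{\tau_{t_i}+(s-t_{i+1})^+\bigr\},\qquad a_s=\alpha_{\theta_s}(B).
\end{equation}
Thus $\theta$ is continuous, and on $I_j$ it advances at unit speed until it reaches $\tau_{t_j}$. The action path on $I_j$ is $\cY_j$-measurable. The definition is recursive: the policy up to $t_j$ determines the signals and the martingale up to $t_j$, and these determine the policy on $I_j$. It is a block policy, so Propositions~\ref{prop:signal} and~\ref{prop:clock} apply.

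Let $\Delta=\delta+\max_j|\tau_{t_j}-t_j|$, so that $\E\Delta\le C\cE\delta$. By \eqref{eq:policy},
\begin{equation}
\label{eq:lag}
0\le s-\theta_s\le\Delta,\qquad0\le\tau_{t_j}-\theta_s\le2\Delta\qquad(s\in I_j).
\end{equation}
The total duration of the pauses is $T-\theta_T\le\Delta$. Hence $|F(a)-F(\alpha(B))|\le C\Delta$.

\emph{Step 2: expansion of the hazard.} Write $\widetilde L=L(B,\alpha(B))$ and $\widetilde Z=z[B,\alpha(B),\widetilde L]$. Fix a type and omit its index. Along the independent path $Y$, consider the two cumulative hazards
\[
\Lambda_t=\int_0^tr(a_s)\varphi(Y_s+Z_s)\,ds,\qquad
\widetilde\Lambda_t=\int_0^tr(\alpha_s(B))\varphi(Y_s+\widetilde Z_s)\,ds .
\]
By \eqref{eq:lag}, $\widetilde\Lambda_t$ is within $C\Delta$ of $\int_0^tr(a_s)\varphi(Y_{\theta_s}+\widetilde Z_{\theta_s})\,ds$. For $s\in I_j$, the difference $Y_s+Z_s-Y_{\theta_s}-\widetilde Z_{\theta_s}$ is within $C(\Delta+|L^N_s-\widetilde L_s|)$ of $R^1_s+\dots+R^4_s$, where
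\[
R^1_s=Y_s-Y_{\theta_s},\quad R^2_s=W^0_s-w_j,\quad R^3_s=w_j-m_{t_j},\quad R^4_s=m_{t_j}-B_{\theta_s}.
\]
With the bounded weight $\phi_s=r(a_s)\varphi'(Y_{\theta_s}+\widetilde Z_{\theta_s})$, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
|\Lambda_t-\widetilde\Lambda_t|\le C\Delta+C\int_0^t|L^N_s-\widetilde L_s|\,ds
+\sum_{l=1}^4\Bigl(\Bigl|\int_0^t\phi_sR^l_s\,ds\Bigr|+C\int_0^t(R^l_s)^2ds\Bigr).
\end{equation}

\emph{Step 3: the four errors.} We show that each summand in \eqref{eq:taylor} has expectation at most $C\cE\delta$ under $\PP\otimes\PP^1$.

For $l=1$, freeze everything except $Y$. By stochastic Fubini, $\int_0^t\phi R^1ds=\int_0^t\Psi_u\,dY_u$, where $\Psi_u=\int_0^t\phi_s\one_{\{\theta_s<u\le s\}}ds$. This integrand is adapted to $Y$ and bounded by $C\Delta$. Also $\E^1(R^1_s)^2\le C\Delta$.

For the other terms, freeze $Y$. Then $\phi$ is $\cY_j$-measurable on $I_j$. For $l=2$, the integrals over the blocks are martingale differences with $L^2$ norm at most $C\delta^{3/2}$, and $\E(R^2_s)^2\le\delta$. For $l=3$, use \eqref{eq:weak}.

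For $l=4$ and $s\in I_j$, we have $R^4_s=\int_0^{t_j}\one_{\{\theta_s<\tau_u\}}dm_u$, provided that the integrand is predictable. The terms with $t_i>u$ in \eqref{eq:policy} are at least $\tau_u$, so $\theta_s\wedge\tau_u$ is $\cY(u)$-measurable. Consequently $\one_{\{\theta_s<\tau_u\}}$ and $\phi_s\one_{\{\theta_s<\tau_u\}}$ are adapted and left-continuous in $u$. It follows that $\E(R^4_s)^2=\E(\tau_{t_j}-\theta_s)\le2\E\Delta$, and that
\[
\int_0^t\phi_sR^4_s\,ds=\int_0^T\Psi_u\,dm_u,\qquad
\Psi_u=\sum_{j:\,t_j\ge u}\int_{I_j\cap[0,t]}\phi_s\one_{\{\theta_s<\tau_u\}}\,ds .
\]
Every $s$ that contributes to $\Psi_u$ satisfies $s-\Delta\le\theta_s<\tau_u\le\tau_{t_j}\le s+\Delta$. Thus $|\Psi_u|\le C(\Delta\wedge T)$, and Davis's inequality gives
\[
\E\Bigl|\int_0^T\Psi_u\,dm_u\Bigr|\le C\,\E\bigl[(\Delta\wedge T)\sqrt{T+\Delta}\,\bigr]\le C\,\E\Delta .
\]

\emph{Step 4: conclusion.} We have $S_t[Z,a]=\E^1e^{-\Lambda_t}$ and $1-\widetilde L_t=\E^1e^{-\widetilde\Lambda_t}$. Combining \eqref{eq:sampling} with \eqref{eq:taylor} and summing over types,
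\[
\E|L^N_t-\widetilde L_t|\le CN^{-1/2}+C\cE\delta+C\int_0^t\E|L^N_s-\widetilde L_s|\,ds .
\]
Since $\cE\delta\le N^{-1/2+\varepsilon+o(1)}$ and $\varepsilon$ is arbitrary, Gronwall's inequality proves the replication estimate. As $B$ is a Brownian motion, taking the infimum over $\alpha$ gives the upper bound on $V^N$. The lower bound is in Lemma~\ref{lem:intensity}.
\end{proof}

\subsection{Absorbing default}

Throughout this subsection Assumption~\ref{ass:absorbing} holds. Put
\[
M=\sqrt{\log\log N},\qquad\varrho=(\log N)^{-5},\qquad\eta=N^{-1/5},\qquad t_*=\frac{c_0}{M^2},\qquad h=\frac{C_0}{\log N}.
\]
The constants $c_0$ and $C_0\ge1$ are fixed below. Let $u_j=jT/\lceil\sqrt N\rceil$ be a fine grid. Let $\Omega_N$ be the event, which does not depend on the policy, on which the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item $|W^0_t-W^0_s|\le C_1M\sqrt{|t-s|}+\varrho/4$ for all $s,t\le T$.
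\item On every grid cell, $W^0$ and all the $Y^i$ oscillate by at most $\eta/4$.
\item For each type, the empirical law of $(\mathsf e^i,(Y^i_{u_j})_j)$ is within $\eta$ of the true law on every product of open upper half-lines.
\end{enumerate}
For large $C_1$ we have $\PP(\Omega_N^c)\le\varrho$. For (G1), take a union bound over pairs of points in a grid of mesh $\varrho^3$, and over the oscillations on its cells. For (G2), use Gaussian tails. The sets in (G3) have Vapnik--Chervonenkis dimension at most $C\sqrt N$. The expected uniform deviation is therefore at most $CN^{-1/4}$~\cite{VW}, and the bounded-differences inequality applies.

Choose $c_0$ so small that (G1) implies $|W^0|\le x_0/10$ on $[0,t_*]$, and that
\begin{equation}
\label{eq:buffer}
\PP^1\Bigl(\min_{s\le t_*}Y^k_s\le x_0/2\Bigr)\le\frac1{\log N}\le h\qquad\text{for every }k .
\end{equation}
Fix $\ell_*>0$ such that every row sum of $\ell_*\Gamma$ is at most $x_0/16$. If $|w|\le x_0/8$ and $\ell\le\ell_*$ on $[0,t_*]$, then for large $N$
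\begin{equation}
\label{eq:early}
z[w,a,\ell]\ge-x_0/4\qquad\text{on }[0,t_*].
\end{equation}

Let $\widehat S^k_t[z,a]$ be the fraction of type-$k$ banks for which $\mathsf e^i>\int_0^tr_k(a_s)ds$ and $Y^i_s+z^k_s>0$ for all $s\le t$. Then $1-L^N=\widehat S[Z,a]$. With $u_{j(t)}$ the first grid point not before $t$, put
\[
P^k_t[z]=\PP^1\bigl(Y^k_{u_j}+z^k_{u_j\wedge t}>0\text{ for all }j\le j(t)\bigr).
\]

\begin{lemma}[Uniform sampling and comparison]
\label{lem:uniform}
On $\Omega_N$ the following hold for every action path $a$, every nondecreasing $\ell$, and $z=z[W^0,a,\ell]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item With $d^k_t=e^{-\int_0^tr_k(a_s)ds}$,
\begin{gather*}
d^k_tP^k_t[z-\eta]-\eta\le\widehat S^k_t[z,a]\le d^k_tP^k_t[z+\eta]+\eta,\\
S[z-2\eta,a]-2\eta\le\widehat S[z,a]\le S[z+2\eta,a]+2\eta .
\end{gather*}
\item If $a$ is the realized action path and $\ell\ge1-\widehat S[z,a]$ on $[0,t]$, then $L^N\le\ell$ on $[0,t]$.
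\item $L^N_{t_*}\le\ell_*$. Also, $L_{t_*}(w,a)\le\ell_*$ whenever $|w|\le x_0/8$ on $[0,t_*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ be a path that oscillates by at most $\eta/4$ on each cell. If $y+z^k\ge0$ on $[0,t]$, then $y_{u_j}+z^k_{u_j\wedge t}>-\eta$ for $j\le j(t)$. Conversely, $z^k$ cannot increase by more than $\eta/2$ within a cell, because $\Gamma\ell$ is nondecreasing. So if $y_{u_j}+z^k_{u_j\wedge t}>\eta$ for $j\le j(t)$, then $y+z^k>0$ on $[0,t]$. With (G2) and (G3), this gives the first line. The path $Y^k$ has such oscillations with $\PP^1$-probability at least $1-\eta$. The first line therefore also holds with $S$ in place of $\widehat S$, and after adding a constant to $z$. The second line follows.

(b) List the defaults in order of occurrence, respecting the rounds of each cascade. Suppose that every bank earlier in the list has also failed along $z$ by its actual default time. Then the loss that causes the next default, at time $s$, is at most $1-\widehat S_s[z,a]\le\ell_s$. So the next bank has also failed along $z$ by time $s$. By induction, $L^N\le1-\widehat S[z,a]\le\ell$.

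(c) For the constant path $\ell=\ell_*$, estimates \eqref{eq:buffer} and \eqref{eq:early} and part (a) bound $1-S$ and $1-\widehat S$ on $[0,t_*]$ by $Ct_*+h+2\eta<\ell_*$. Apply (b) and \eqref{eq:minimal}.
\end{proof}

\begin{lemma}[Defaults determine the common noise]
\label{lem:inverse}
If $C_0$ is large, the following holds for large $N$. Let $t\ge h$ be a grid point. If two outcomes in $\Omega_N$ have the same actions and the same losses on $[0,t]$, then their values of $W^0_t$ differ by at most $\varrho$.
\end{lemma}

\begin{proof}
We use only type $1$ and omit its index. Let $Z$ and $Z'$ belong to the two outcomes. Their difference is the difference of the two noises. Suppose that $Z'_t<Z_t-\varrho$.

\emph{Step 1: the survival curves are close.} By Lemma~\ref{lem:uniform}(c), both paths satisfy \eqref{eq:early}. Add $2(s\wedge\eta)$ to $Y_s$. By the Cameron--Martin theorem this changes the law of $Y$ by at most $C\sqrt\eta$ in total variation. After time $\eta$ it has the effect of replacing $Z-\eta$ by $Z+\eta$. Before time $\eta$, failure has probability at most $Ce^{-c/\eta}$. Hence $P_{u_j}[Z+\eta]-P_{u_j}[Z-\eta]\le C\sqrt\eta$, and likewise for $Z'$. Lemma~\ref{lem:uniform}(a) now gives
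\[
|P_{u_j}[Z]-P_{u_j}[Z']|\le\eta':=C\sqrt\eta\qquad(u_j\le t).
\]

\emph{Step 2: the distributions of survivors are close.} Define the tails
\[
\mathsf T_j(x)=\PP^1\bigl(Y_{u_i}+Z_{u_i}>0\text{ for all }i\le j,\ Y_{u_j}>x\bigr),
\]
and define $\mathsf T'_j$ similarly. Absorption removes the lowest states. Thus $\mathsf T_j=\min\{\mathsf G\mathsf T_{j-1},P_{u_j}[Z]\}$, where $\mathsf G$ is a Gaussian convolution. Since $\mathsf T_0=\mathsf T'_0$, induction gives $\|\mathsf T_j-\mathsf T'_j\|_\infty\le\eta'$ for $u_j\le t$. At $u_j=t$ we have $\mathsf T'_j(-Z_t+\varrho)=P_t[Z']$. Therefore $P_t[Z]-\mathsf T_j(-Z_t+\varrho)\le2\eta'$, and in particular
\begin{equation}
\label{eq:layer}
\PP^1\bigl(Y+Z>0\text{ on }[0,t],\ Y_t+Z_t\in[\varrho/2,\varrho]\bigr)\le CN^{-1/10}.
\end{equation}

\emph{Step 3: the boundary layer contains more mass than that.} By \eqref{eq:early}, (G1), and the monotonicity of the losses,
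\begin{equation}
\label{eq:envelope}
Z_s\ge-x_0/2-CM\sqrt s,\qquad Z_t-Z_s\le CM\sqrt{t-s}+\varrho/4\qquad(s\le t).
\end{equation}
For $s>t_*$, the first bound uses that $\Gamma L^N$ is bounded and that $M\sqrt s\ge\sqrt{c_0}$.

Choose $x_1$ with $\PP^1(Y_0\le x_1)\ge1/2$. Condition on $Y_0\in[x_0,x_1]$ and on $Y_t=y$, where $y+Z_t\in[\varrho/2,\varrho]$. Since $|y-Y_0|\le C+CM\sqrt t$, the transition density from $Y_0$ to $y$ is at least $c\exp(-C_2/t-CM^2)$. The constant $C_2$ does not depend on $C_0$.

The conditioned path is the linear interpolation plus $\sigma_1v_s\mathsf U_{\log(s/(t-s))}$. Here $v_s=\sqrt{s(t-s)/t}$, and $\mathsf U$ is a stationary Gaussian process with covariance $e^{-|x|/2}$. By \eqref{eq:envelope},
\[
Y_s+Z_s\ge\varrho/4-CMv_s+\sigma_1v_s\mathsf U_{\log(s/(t-s))}.
\]
At $x=\log(s/(t-s))$ we have $v_s\le\sqrt Te^{-|x|/2}$. Survival therefore follows if $\mathsf U_x>CM-c\varrho e^{|x|/2}$ for all $x$. The correlations of $\mathsf U$ are positive. By Slepian's inequality, the probability of this event is at least the product of the probabilities of its restrictions to unit intervals.

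Outside an interval of length $C\log(M/\varrho)\le CM^2$, the threshold is below $-e^{|x|/4}$, and the corresponding factors have product at least $1/2$. Each of the other factors is at least $\PP(\min_{[0,1]}\mathsf U>CM)\ge e^{-CM^2}$. The left side of \eqref{eq:layer} is thus at least
\[
c\varrho\exp(-C_2/t-CM^4)\ge N^{-C_2/C_0-o(1)}.
\]
This contradicts \eqref{eq:layer} if $C_0\ge20C_2$.
\end{proof}

Fix such a $C_0$, and put $C'=4\max_k(\|b_k\|_\infty+\|r_k\|_\infty)$ and $C_4=C'+3$.

\begin{lemma}[A margin absorbs the errors]
\label{lem:margin}
There is a constant $C_3$ with the following property for large $N$. Let the integrals of each $b_k$ and $r_k$ along $a$ and $a'$ differ by at most $C'h$ at all times. Let $\ell\le\ell_*$ and $|w'|\le x_0/8$ on $[0,t_*]$, and let $w'\ge w+(C_3-1)h$ on $[t_*,T]$. Put $\ell'=\ell+C_4h$. Then
\[
\ell\ge1-S\bigl[z[w,a,\ell]+h,a\bigr]-h
\quad\Longrightarrow\quad
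\ell'\ge1-S\bigl[z[w',a',\ell']-h,a'\bigr]+h .
\]
\end{lemma}

\begin{proof}
Write $z=z[w,a,\ell]$ and $z'=z[w',a',\ell']$. For large $C_3$ we have $z'-h\ge z+h$ on $[t_*,T]$. On $[0,t_*]$ we have $z'-h\ge-x_0/2$, by \eqref{eq:early}. Hence \eqref{eq:buffer} gives $S[z'-h,a']\ge S[z+h,a]-(C'+1)h$, and the implication follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:absorbing}]
Let $g_t=C_3h(t\wedge t_*)/t_*$. By the Cameron--Martin theorem and Pinsker's inequality, translating Wiener measure by $\pm g$ changes it by at most $\|\dot g\|_{L^2}\le CMh$ in total variation. The oscillation of $\Phi$ is bounded. So it suffices to compare with mean-field costs under these translations, up to an error $Ch$.

\emph{Lower bound.} Fix an informed policy. On $\Omega_N$, Lemma~\ref{lem:uniform} allows us to apply Lemma~\ref{lem:margin} with $\ell=L^N$, $w=W^0$, $w'=W^0+g$, and $a'=a$. By \eqref{eq:minimal},
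\[
L(W^0+g,a)\le L^N+C_4h .
\]
Once $U$ and the idiosyncratic variables are frozen, $a$ is a nonanticipative function of $W^0+g$. Since $\Phi$ is monotone and Lipschitz, $V\le V^N_0+CMh$.

\emph{Upper bound: resampling.} Choose grid points $0=s_0<s_1<\dots<s_J=T$ with $s_1\in[h,2h]$, all later steps at most $(\log N)^{-3}$, and $J\le C(\log N)^3$. Let $\mathcal O_j$ be generated by the losses up to $s_j$ and the random draws made before $s_j$. At time $s_j$ the regulator draws the path $(B_t-B_{s_{j-1}})_{t\in[s_{j-1},s_j]}$ from the conditional law of the corresponding increment of $W^0$ given $\mathcal O_j$. Given a common-noise control $\alpha$, it uses a constant action on $[0,s_1]$, and afterwards
\[
a_t=\alpha_{t-s_1}(B-g).
\]
This is a default-based policy, because no step is longer than $s_1$.

The new draw and the true increment have the same joint law with the earlier draws. The true increment is Brownian and independent of those draws. Hence $B$ is exactly a Brownian motion.

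The $j$th draw can be realized as part of a second complete outcome, conditionally independent of the true one given $\mathcal O_j$. Both outcomes lie in $\Omega_N$ with probability at least $1-2\varrho$, and they have the same actions and losses up to $s_j$. By Lemma~\ref{lem:inverse}, their noise increments over $[s_{j-1},s_j]$ then differ by at most $2\varrho$. Now sum over $j$, and use (G1) for $W^0$ and for $B$ within the steps. Since $J\varrho\le C(\log N)^{-2}$, there is an event of probability at least $1-h$ on which $\Omega_N$ holds and
\[
|B-W^0|\le h\ \text{ on }[s_1,T],\qquad|B-g|\le x_0/8\ \text{ on }[0,t_*].
\]

\emph{Upper bound: comparison.} On this event let $\ell=L(B-g,\alpha(B-g))$. By Lemma~\ref{lem:uniform}(c), $\ell\le\ell_*$ on $[0,t_*]$. Apply Lemma~\ref{lem:margin} with $B-g$ and $\alpha(B-g)$ as the unprimed paths, and with $W^0$ and the realized action as the primed paths. By Lemma~\ref{lem:uniform}(a), the conclusion implies the hypothesis of Lemma~\ref{lem:uniform}(b) for $\ell+C_4h$. Thus $L^N\le\ell+C_4h$ on $[0,T]$. The delay changes $F$ by at most $Ch$. Taking expectations and then the infimum over $\alpha$ gives $V^N\le V+CMh$.
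\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under a common-noise control, $\E[L^N_T\mid W^0]=L_T$, because $\Gamma=0$. All the costs used here are affine in the loss. Hence $V^N_0\le V$. Let $(\mathcal F^0_t)$ be the filtration of $W^0$, and let $\|\cdot\|$ be the norm of $L^2(dt\otimes d\PP)$.

\emph{Step 1: the mean-field optimum in \textup{(i)--(iii)}.} Take $T\le1/2$, and use $u=e^{-a}\in[e^{-1},1]$ as the control. The running cost is $\mathsf c(u)=\frac12\log^2u$, and $1\le\mathsf c''\le2e^2$. The surviving mass is
\[
S(u)=\Pi\exp\Bigl(-\int_0^Tu_t\varphi_t\,dt\Bigr).
\]
In (i), $\Pi=1$ and $\varphi_t=\varphi_1(x_0+W^0_t)$. In (ii) and (iii), $\varphi_t=1$ and $\Pi=\PP^1(Y+W^0\ge0\text{ on }[0,T])$. The first-order condition for $J(u)=\E[1-S(u)+\int_0^T\mathsf c(u_t)dt]$ is
\begin{equation}
\label{eq:foc}
-\mathsf c'(u^*_t)=\varphi_t\mathsf M_t,\qquad\mathsf M_t=\E[S(u^*)\mid\mathcal F^0_t].
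\end{equation}
The range of $-\mathsf c'$ contains $[0,1]$. So \eqref{eq:foc} is a fixed-point equation for a contraction in the supremum norm, and it has a solution $u^*$. Pathwise, the second variation of the cost is at least $1-T\ge1/2$. Therefore $V=J(u^*)$, and
\begin{equation}
\label{eq:convex}
J(u)\ge V+\tfrac14\|u-u^*\|^2
\end{equation}
for every $u$ adapted to the full filtration of the particle system.

\emph{Step 2: proof of \textup{(i)}.} Fix a default-based policy and put $Q=(1-L^N_T)/S(u)$. By Lemma~\ref{lem:intensity}, $Q$ is the terminal value of a martingale, with $\E[Q\mid W^0]=1$ and $\|Q-1\|_2\le CN^{-1/2}$. Since $S(u^*)$ is a function of $W^0$,
\[
\bigl|\E[1-L^N_T-S(u)]\bigr|=\bigl|\E[(S(u)-S(u^*))(Q-1)]\bigr|\le CN^{-1/2}\|u-u^*\| .
\]
By \eqref{eq:convex}, the cost of the policy is at least $V+\frac18\|u-u^*\|^2-C/N$. It remains to show that $\|u-u^*\|^2\ge ch$, where now $h=N^{-1/2}$.

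Fix $t\ge h$, and put $s=t-h$ and $\Delta W=W^0_t-W^0_s$. Condition on $U$ and on the common noise and defaults up to $s$. The defaults on $(s,t]$ have intensity $N(1-L^N)u\varphi$. Their mutual information $I$ with $\Delta W$ is at most the expected relative entropy with respect to the process in which $\varphi$ is frozen at time $s$. Thus
\[
I\le N\int_s^t\E\Bigl[\frac{(\varphi_v-\varphi_s)^2}{\varphi_s}\Bigm|\mathcal F^0_s\Bigr]dv\le CNh^2=C .
\]
By the Gaussian rate--distortion bound~\cite{CT}, every estimator of $\Delta W$ from these data has conditional mean-square error at least $he^{-2I}\ge ch$. In particular, the common noise cannot be located more accurately than $N^{-1/4}$.

By \eqref{eq:foc}, up to an error of $L^2$ norm $Ch$,
\[
\mathsf c'(u^*_t)-\mathsf c'(u_t)
=\bigl[-\mathsf c'(u_t)-\varphi_s\mathsf M_s-\mathsf M_s\varphi_1'(x_0+W^0_s)\Delta W\bigr]-\varphi_t(\mathsf M_t-\mathsf M_s).
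\]
Since $\mathsf M\ge e^{-T}$, the bracket has second moment at least $ch$, with $c$ independent of $T\le1/2$. Moreover $\int_h^T\E(\mathsf M_t-\mathsf M_{t-h})^2dt\le h\Var S(u^*)\le hT^2$. Hence
\[
2e^2\|u-u^*\|\ge\sqrt{c(T-h)h}-T\sqrt h-Ch .
\]
For small $T$ this proves (i).

\emph{Step 3: the survival forecast.} For absorbing default put $\Pi_t=\E[\Pi\mid\mathcal F^0_t]$. Let $v(t,x)$ be the probability that a Brownian motion of variance $1+\sigma_1^2$, started at $x$, stays positive for time $T-t$. It\^o's formula gives
\[
d\Pi_t=\E^1\bigl[\one_{\{Y+W^0>0\text{ on }[0,t]\}}\,\partial_xv(t,Y_t+W^0_t)\bigr]dW^0_t .
\]
On $[0,T/2]$ the integrand is bounded, and its mean is bounded below by a positive constant. Consequently, for $t\le T/2$,
\begin{equation}
\label{eq:forecast}
\E[\Pi_tW^0_t]\ge ct,\qquad\|\Pi_t-\Pi_0\|_4\le C\sqrt t,\qquad\E|\Pi_t-\Pi_0|\ge c_1\sqrt t .
\end{equation}
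The third bound follows from the first two by interpolation. The second extends to all $t\le T$.

\emph{Step 4: proof of \textup{(ii)} and \textup{(iii)}.} The iteration that solves \eqref{eq:foc} preserves the class of controls that are nonincreasing in the path $W^0$. Hence $S(u^*)-e^{-T}\Pi$ is nondecreasing in $W^0$, and so is $-u^*_t-c\Pi_t$ for small $c$. A nondecreasing functional has nonnegative covariance with $W^0_t$. By \eqref{eq:forecast}, $-\E[u^*_tW^0_t]\ge c_2t$ for $t\le T/2$.

Let $\pi_t$ be the probability that some path $X^i$ reaches $0$ by time $t$. Then $\pi_t\le2Ne^{-c/t}$, and $\pi_t\le2e^{-c/t}$ if $\sigma_1=0$. Outside this event, a default-based $u_t$ agrees with a bounded function of $U$ and the thresholds. Thus $|\E[u_tW^0_t]|\le\sqrt{t\pi_t}$. We have $\pi_t\le c_2^2t/4$ for $t\le h$, where $h=c/\log N$ in (ii) and $h$ is a small constant in (iii). For these $t$, the Cauchy--Schwarz inequality gives $\E(u_t-u^*_t)^2\ge c_2^2t/4$. Therefore $\|u-u^*\|^2\ge ch^2$.

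Given $W^0$, apply the Dvoretzky--Kiefer--Wolfowitz inequality to the independent variables $\mathsf e^i\one_{\{X^i>0\text{ on }[0,T]\}}$. This gives $\E|1-L^N_T-S(u)|\le CN^{-1/2}$. Now \eqref{eq:convex} proves both claims.

\emph{Step 5: proof of \textup{(iv)}.} Let $h=2^{-q}$ be of order $1/\log N$ and small enough that $\pi_h\le1/N$. For a small constant $\kappa>0$, take
\[
\Phi_N(\ell,x)=\tfrac12\bigl(\ell-|x|+\kappa\sqrt h\,x\,(\ell-1+\Pi_0)\bigr).
\]
The action does not affect defaults, and $\E|L^N_T-1+\Pi|\le N^{-1/2}$. Up to this error, the regulator maximizes
\[
\mathsf R=\E\bigl[|F|+\kappa\sqrt h\,F\zeta\bigr],\qquad F=\int_0^1a_t\,dt,\qquad\zeta=\Pi-\Pi_0 .
\]
A common-noise control can wait until $s=c_1^2\kappa^2h/16$, and then play $\pm1$ according to the sign of $\Pi_s-\Pi_0$. By \eqref{eq:forecast} it obtains $\mathsf R\ge(1-s)(1+c_1\kappa\sqrt{hs})\ge1+s$.

Now take a default-based policy, with observation filtration $(\mathcal O_t)$. Let $\varsigma\in\{\pm1\}$ be the sign of $F$, and put
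\[
p_t=\E[\varsigma\mid\mathcal O_t],\qquad v_t=\E|\varsigma-p_t|=1-\E p_t^2,\qquad\mu_t=\E[\zeta\mid\mathcal O_t].
\]
We have $\E(1-|F|)=\int_0^1\E(1-p_ta_t)\,dt\ge\frac12\int_0^1v_t\,dt$. Since $|F-\varsigma|=1-|F|$ and $\kappa\sqrt h\le1/2$,
\[
\mathsf R\le1-\tfrac14\int_0^1v_t\,dt+\kappa\sqrt h\,\E[\varsigma\zeta].
\]
Put $h_i=2^ih$. The function $v$ is nonincreasing, so $\int_0^1v_t\,dt\ge\frac12\sum_{i<q}h_iv_{h_i}$. Also
\[
\E[\varsigma\zeta]=\E[p_h\zeta]+\sum_{i<q}\E\bigl[(\varsigma-p_{h_i})(\mu_{h_{i+1}}-\mu_{h_i})\bigr].
\]
Nothing is observed before the first default, so $|\E[p_h\zeta]|\le2\pi_h$. Since $\mu_t=\E[\Pi_t-\Pi_0\mid\mathcal O_t]$, we have $\|\mu_t\|_4\le C\sqrt t$. H\"older's inequality then bounds the $i$th summand by $Cv_{h_i}^{3/4}\sqrt{h_i}$. By Young's inequality,
\[
\mathsf R\le1+\frac2N+\sum_{i<q}\Bigl(C\kappa\sqrt{hh_i}\,v_{h_i}^{3/4}-\frac{h_iv_{h_i}}8\Bigr)
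\le1+\frac2N+C\kappa^4h\sum_{i\ge0}2^{-i}.
\]
For small $\kappa$ and large $N$ this is at most $1+s/2$. Hence $V^N-V\ge s/4-CN^{-1/2}$, which proves (iv).
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

Under the stated assumptions, the control problem with observed common noise is the correct limit for a regulator who sees only defaults. This justifies the control class of~\cite{ZW} in the models considered here. How informative the limit is for a finite system depends on the default mechanism. When solvent banks fail at a rate that responds to their capital, the regulator loses essentially nothing beyond sampling error. When they must first use up a buffer, the loss can be logarithmic. Thus agreement of the two mechanisms in a steep-killing limit does not carry over to the value of information, and the constants in Theorem~\ref{thm:smooth} are not claimed to be uniform in the steepness.

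The results assume a scalar common noise, known parameters, type-level actions, and no mean reversion. The policies use exact conditional laws, and we make no claim about their computational cost. We have not determined whether the factors $N^\varepsilon$ and $\sqrt{\log\log N}$ can be removed. For a fixed cost in the absorbing model, our examples give only the lower bound $(\log N)^{-2}$. The rate for absorbing default without an initial buffer is also left open.

\appendix

\section{Construction of the nearly Gaussian signals}
\label{app:signal}

We prove Proposition~\ref{prop:signal}. We use type $1$ and omit its index. In this appendix, $X=O(\theta)$ means that $\|X\|_p\le N^{o(1)}\theta$ for every finite $p$, uniformly in the block and the policy. Such bounds can be multiplied, by H\"older's inequality. An event is \emph{negligible} if its probability is smaller than every power of $N$. All variables below are bounded in each $L^p$ by a power of $N$, so negligible events do not affect the estimates.

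Put $R=(\log N)^{2/3}$. Then $e^{CR}=N^{o(1)}$, and the event $\{\sup_t|W^0_t|>R/4\}$ is negligible. Let $\mathsf N_j$ be the number of type-$1$ survivors at $t_j$, replaced by $1$ if it is zero. Intensities are bounded, so $\mathsf N_j\ge cN$ outside a negligible event. The total number of defaults in a block is $O(N\delta)$. Therefore
\begin{equation}
\label{eq:frozen}
\sup_{t\in I_j}\bigl|Z_t-Z_{t_j}-(W^0_t-w_j)\bigr|=O(\delta).
\end{equation}
Write $\overline w_j=\delta^{-1}\int_{I_j}W^0_t\,dt$ and $\overline z_j=Z_{t_j}-w_j+\overline w_j$. The regulator knows $Z_{t_j}-w_j$.

\subsection*{Step 1: the hazard function}

Assumption~\ref{ass:smooth} gives $e^{-C|y|}\le\varphi'(x+y)/\varphi'(x)\le e^{C|y|}$. Let $\omega$ and $\widehat\omega$ be weights with values in $[e^{-CT},1]$. Define $H(x)=\E^1[\omega\varphi(Y_t+x)]/\E^1\omega$, and define $\widehat H$ similarly. Since $Y_t$ has all exponential moments,
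\begin{equation}
\label{eq:hazard}
\begin{gathered}
c|\varphi'|\le-H'\le C|\varphi'|,\qquad|H''|\le C|H'|,\\
|H-\widehat H|+|H'-\widehat H'|\le C|\varphi'|\,\|\omega-\widehat\omega\|_{L^2(\PP^1)}.
\end{gathered}
\end{equation}
For the bound on $H-\widehat H$, subtract $\varphi(x)$ inside both averages and use the Cauchy--Schwarz inequality. Along the true weights, $H_t(x)$ is also Lipschitz in $t$, uniformly in $x$. Indeed, $\omega_t$ is Lipschitz in $t$ and adapted to $Y$, and $\varphi''$ is bounded.

\subsection*{Step 2: thinned default counts}

Let $\underline r=\min_Ar>0$. The regulator retains a type-$1$ default at time $t\in I_j$ with probability $\underline r/r(a_t)$. Let $\nu_j$ be the number retained, divided by $\underline r\delta\mathsf N_j$. Write $H=H_{t_j}$.

Condition on $\cK_j\vee\sigma(W^0)$. By Lemma~\ref{lem:intensity} and \eqref{eq:frozen}, the intensity of the retained defaults differs by $O(N\delta)$, uniformly on $I_j$, from
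\[
\underline r\,\mathsf N_jH(Z_{t_j}+W^0_t-w_j).
\]
Delete and add points to obtain a process with exactly this intensity. By Watanabe's characterization it is conditionally Poisson. Since $N\delta^2\ge1$, the number of altered points is $O(N\delta^2)$.

A Poisson variable of mean $\lambda$ is within $C_p\log(2+\lambda)$ of $\lambda+\sqrt\lambda\,g$ in $L^p$, under the quantile coupling with a standard Gaussian $g$; see~\cite{KMT}. By Taylor's formula, the average of $H(Z_{t_j}+W^0_t-w_j)$ over $I_j$ is $H(\overline z_j)+O(\delta)$. Since $1/H'(\overline z_j)=O(1)$, we obtain
\begin{equation}
\label{eq:count}
\nu_j=H(\overline z_j)+H'(\overline z_j)\bigl(s_jg_j+O(\delta)\bigr),\qquad
s_j=\frac1{H'(\overline z_j)}\sqrt{\frac{H(\overline z_j)}{\underline r\delta\mathsf N_j}}=O(N^{-\varepsilon}\sqrt\delta).
\end{equation}
Here $g_j$ is standard Gaussian, $\cK_{j+1}$-measurable, and independent of $\cK_j\vee\sigma(W^0)$.

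\subsection*{Step 3: inversion}

The function $H$ depends on the hidden past. The regulator estimates it recursively, by
\[
\widehat\omega_j=\exp\Bigl(-\sum_{i<j}\int_{I_i}r(a_t)\varphi(Y_t+\widehat z_i)\,dt\Bigr),\qquad
\widehat H_j(x)=\frac{\E^1[\widehat\omega_j\varphi(Y_{t_j}+x)]}{\E^1\widehat\omega_j},
\]
where $\widehat z_j$ minimizes $|\widehat H_j(x)-\nu_j|$ over $x\in[-R,R]$. Put $e_j=\|\omega_{t_j}-\widehat\omega_j\|_{L^2(\PP^1)}$. We claim that
\begin{equation}
\label{eq:inversion}
|\widehat z_j-\overline z_j-s_jg_j|\le CRe_j+O(\delta).
\end{equation}
Outside a negligible event, $|\overline z_j|\le R/2$, and both terms in the bracket in \eqref{eq:count} are smaller than any given constant. If $e_j$ exceeds a small constant, the claim is trivial. Otherwise let $u=(\nu_j-\widehat H_j(\overline z_j))/\widehat H_j'(\overline z_j)$. By \eqref{eq:hazard} and \eqref{eq:count}, $u$ is small and $|u-s_jg_j|\le Ce_j+O(\delta)$. Since $|\widehat H_j''|\le C|\widehat H_j'|$, the equation $\widehat H_j(x)=\nu_j$ has a root within $Cu^2$ of $\overline z_j+u$. This root is $\widehat z_j$. As $u^2\le Ce_j+O(\delta)$, the claim follows.

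\subsection*{Step 4: the estimation errors do not accumulate}

By \eqref{eq:frozen}, \eqref{eq:inversion}, and Taylor's formula, for $t\in I_i$,
\[
\varphi(Y_t+\widehat z_i)-\varphi(Y_t+Z_t)=\varphi'(Y_t+Z_{t_i})\bigl(\overline w_i-W^0_t+s_ig_i\bigr)
\]
up to an error bounded by $CRe_i+O(\delta)$, uniformly in $Y$. Multiply by $r(a_t)$, which is $\cK_i$-measurable, and integrate over $I_i$. For fixed $Y$, the right sides give martingale differences of size $O(\delta^{3/2})$. Their sum is $O(\delta)$, by Burkholder's inequality. Hence, for $p\ge2$,
\[
\|e_j\|_p\le N^{o(1)}\delta+CR\delta\sum_{i<j}\|e_i\|_p .
\]
Since $e^{CRT}=N^{o(1)}$, Gronwall's inequality gives $e_j=O(\delta)$. Therefore
\begin{equation}
\label{eq:estimator}
\widehat z_j=\overline z_j+s_jg_j+O(\delta).
\end{equation}

\subsection*{Step 5: equalizing the variance}

Define $\widehat s_j$ as in \eqref{eq:count}, with $\widehat H_j$ and $\widehat z_j$ in place of $H$ and $\overline z_j$. By \eqref{eq:hazard} and \eqref{eq:estimator}, $\widehat s_j^{\,2}-s_j^2=O(\delta^{3/2})$. The regulator draws independent standard Gaussians $g_j'$ and $g_j''$, and sets
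\[
y_j=\widehat z_j-(Z_{t_j}-w_j)+\sqrt{(\delta/2-\widehat s_j^{\,2})^+}\;g_j'+\sqrt{5\delta/12}\;g_j'' .
\]
Let $\overline s_j$ be $s_j$ truncated to $[-\sqrt\delta/2,\sqrt\delta/2]$. The truncation acts only on a negligible event. By \eqref{eq:estimator},
\[
y_j=\overline w_j+\Bigl(\overline s_jg_j+\sqrt{\delta/2-\overline s_j^{\,2}}\;g_j'\Bigr)+\rho_j+\sqrt{5\delta/12}\;g_j'',\qquad\rho_j=O(\delta),
\]
and $g_j''$ is independent of all the other terms and of $\cK_j\vee\sigma(W^0)$. Given $\cK_j\vee\sigma(W^0)$, the bracket is centered Gaussian with variance $\delta/2$. Given $\mathcal G_j=\cK_j\vee\sigma(w_{j+1})$, the bridge average $\overline w_j-(w_j+w_{j+1})/2$ is centered Gaussian with variance $\delta/12$. Thus the variable $\gamma_j$ in \eqref{eq:signal} satisfies
\[
\gamma_j=\gamma_j^0+\rho_j/\sqrt\delta+\sqrt{5/12}\;g_j'',
\]
where $\gamma_j^0$ is centered Gaussian with variance $7/12$ and independent of $\mathcal G_j$. Without the middle term, $\gamma_j$ would be standard Gaussian. Two Gaussian laws of variance $5/12$ whose means differ by $x$ have relative entropy $\frac65x^2$. Joint convexity of relative entropy therefore gives
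\[
\Ent(\gamma_j\mid\mathcal G_j)\le\frac65\,\frac{\E\rho_j^2}{\delta}\le N^{o(1)}\delta .
\]
Summing over the $T/\delta$ blocks proves Proposition~\ref{prop:signal}.\qed

\end{document}
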